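# Minimizing Smooth Strongly Convex Functions of Several Variables from Gradient Directions Alone: Quadratic Termination and Superlinear Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract:** The three-dimensional subspace method of Huo, Yang, Wang and Yao replaces the gradient change by a multiple of a difference of unit gradients, but its model still needs gradient lengths. We ask what is lost when the oracle returns only $\nabla f/\|\nabla f\|$. All methods are deterministic and use exact arithmetic. For strictly convex quadratics in $n\ge2$ variables, the $k$th conjugate gradient iterate is obtained from $\max\{k,3\}+1$ queries. Exact minimization takes exactly $n+1$ queries in the worst case for $n\ge3$, as it does with full gradients, and four queries for $n=2$. For strongly convex functions with Lipschitz gradient and Hessian, fixed $n\ge2$ and bounded initial distance, the optimal number of queries for accuracy $\varepsilon$ lies between $\omega(n-1)\ln\ln(1/\varepsilon)-O(1)$ and $\omega(n+28)\ln\ln(1/\varepsilon)+O(1)$, where $\omega(m)\ln\omega(m)=m$. The upper bound uses directions only, while the lower bound allows function values and full gradients. The two coefficients differ by $O(1/\ln n)$.

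**Keywords:** unconstrained optimization; conjugate gradient method; normalized gradient; superlinear convergence; oracle complexity

## 1. Introduction

Conjugate gradient and secant methods owe their speed to the curvature information in gradient differences. Consider the problem

$$\min_{x\in\mathbb R^n}f(x),\tag{1}$$

with minimizer $x^*$. Write $[v]=v/\|v\|$ for the Euclidean normalization, and put

$$g_k=\nabla f(x_k),\quad \ell_k=\|g_k\|,\quad u_k=[g_k],\quad s_k=x_{k+1}-x_k,\quad y_k=g_{k+1}-g_k.$$

Yuan and Stoer [1] chose the search direction by minimizing a quadratic model on $\mathrm{Span}\{g_{k+1},s_k\}$, and Andrei [2] added the vector $y_k$. To keep a large gradient change from dominating, Huo, Yang, Wang and Yao [3] used instead the vector of Wei, Yao and Liu [4],

$$y_k^*=g_{k+1}-\frac{\|g_{k+1}\|}{\|g_k\|}g_k=\ell_{k+1}(u_{k+1}-u_k)=y_k-(\ell_{k+1}-\ell_k)u_k.\tag{2}$$

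The correction removes exactly the change of length, and the resulting subspace is $\mathrm{Span}\{u_{k+1},s_k,u_k\}$. However, lengths return in [3] through the secant equation $B_{k+1}s_k=y_k$ and through the line search. This suggests a question. *If lengths are discarded everywhere, do finite termination and superlinear convergence survive, and at what cost?*

A *direction query* at $x$ returns $[\nabla f(x)]$, or reports that $\nabla f(x)=0$, in which case the method stops. A *full query* returns $f(x)$ and $\nabla f(x)$. Methods are deterministic, arithmetic is exact, and every query is counted, so there is no free line search. For $n=1$ a direction is only a sign, and both properties are lost.

Normalized gradient methods have well-known linear and sublinear guarantees [5–7]. Scheinberg and Xiong [8] proved sublinear upper and lower bounds for methods based on normals to level sets. Richtárik and Mahran [9] obtained near-optimal smooth convex minimization with a comparison oracle from a normalized subspace method. The closest work on termination concerns conjugate gradient methods invariant under nonlinear scaling of a quadratic [10–12]. These rely on line searches, function values or additional gradients.

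With full gradients, the sequential secant method has order at least $\tau>1$, where $\tau^{n+1}=\tau^n+1$, provided its points stay in general position [13]. Maximal orders were studied by Brent, Winograd and Wolfe [14] in one variable and by Jankowska [15] for multivariate secant information.

In this paper, the symmetry of the Hessian is used to recover the term removed in (2). For strictly convex quadratics with $n\ge3$, this costs no extra query in the worst case.

For general functions, let $\omega(m)\ge1$ solve $\omega\ln\omega=m$, so that $\omega(m)\sim m/\ln m$. Let $N_{\rm dir}(\varepsilon)$ and $N_{\rm full}(\varepsilon)$ be the least numbers of direction and full queries that guarantee an output within distance $\varepsilon$ of $x^*$. On the strongly convex class with Lipschitz Hessian in Assumption 1, we prove for $n\ge2$ and $0<\varepsilon\le e^{-e}$ that

$$\omega(n-1)\ln\ln\frac1\varepsilon-C\le N_{\rm full}(\varepsilon)\le N_{\rm dir}(\varepsilon)\le\omega(n+28)\ln\ln\frac1\varepsilon+C.\tag{3}$$

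Here $C$ depends on $n$ and on the constants of the class. For comparison, the coefficient $1/\ln\tau$ of the secant method lies between $\omega(n)$ and $\omega(n+1)$. We know of no earlier superlinear bound in terms of direction queries, and of no earlier lower bound of this precision for arbitrary deterministic first-order methods.

Several tools are classical: the Lanczos process [16], the symmetric multisecant condition [17], projective frames, the enforcement of general position in secant methods [18], and resisting oracles [19].

Section 2 constructs the directions and step sizes. Section 3 states two algorithms and their basic properties. Section 4 proves the upper and lower bounds, Section 5 illustrates them, and Section 6 concludes.

## 2. Search Direction and Step Size

### 2.1. Symmetric Secant Relations

We first record a standard fact [17].

**Lemma 1.** The gradients $g_j$ of a quadratic at points $x_0,\dots,x_m$ satisfy

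$$(x_i-x_0)^T(g_j-g_0)=(x_j-x_0)^T(g_i-g_0),\qquad 1\le i<j\le m.\tag{4}$$

Conversely, if the points are affinely independent, any vectors satisfying (4) are the gradients at these points of some quadratic, not necessarily convex.

**Proof of Lemma 1.** Let $S$ and $Y$ have columns $x_j-x_0$ and $g_j-g_0$. Condition (4) says that $S^TY$ is symmetric, which holds when $Y=AS$ with $A$ symmetric. Conversely, put $S^+=(S^TS)^{-1}S^T$. The matrix $YS^++(YS^+)^T-(S^+)^TS^TYS^+$ is symmetric and maps $S$ to $Y$. $\square$

When the directions are known, (4) is a linear system for the lengths.

### 2.2. Direction Choice for Quadratic Functions

Let $n\ge2$, let $f$ be a quadratic with Hessian $A\succ0$, and let $x_0\ne x^*$. Scaling $f$ changes neither its directions nor its conjugate gradient iterates, so assume $\ell_0=1$.

Let $m$ be the dimension of $\mathrm{Span}\{u_0,Au_0,A^2u_0,\dots\}$. The orthonormal Lanczos vectors $q_1=u_0,q_2,\dots,q_m$ satisfy

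$$Aq_k=b_{k-1}q_{k-1}+a_kq_k+b_kq_{k+1},$$

where $q_0=q_{m+1}=0$, $b_0=b_m=0$, and $b_k>0$ for $0<k<m$. At the point $x_k=x_0+q_k$ we have

$$\ell_ku_k=q_1+Aq_k.\tag{5}$$

The component of $u_k$ orthogonal to $\mathrm{Span}\{q_1,q_{k-1},q_k\}$ is $b_kq_{k+1}/\ell_k$. It therefore either gives $q_{k+1}$ or shows that $k=m$. Once $\ell_k$ is known, (5) also gives $a_k$ and $b_k$. There are three situations.

**Situation I:** $m\ge3$.

For $3\le k\le m$ we have $q_1^Tg_k=1$. Also $b_2=q_2^Tg_3=q_3^Tg_2$ and $b_1=q_1^Tg_2-1=q_2^Tg_1$. Hence

$$\ell_k=\frac1{q_1^Tu_k}\quad(k\ge3),\qquad \ell_2=\frac{\ell_3\,q_2^Tu_3}{q_3^Tu_2},\qquad \ell_1=\frac{\ell_2\,q_1^Tu_2-1}{q_2^Tu_1}.\tag{6}$$

All denominators are positive. The first two lengths are thus recovered backwards, after the fourth query.

**Situation II:** $m=2$.

Make the fourth query at $x_0-q_2$, and write the gradient there as $\ell'u'$. Then $\ell_2u_2+\ell'u'=2q_1$. The span of $u_2,u'$ contains $q_1$ and $Aq_2$, which are independent because $q_2^TAq_2>0$. So this equation determines $\ell_2$, and the last formula of (6) gives $\ell_1$.

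**Situation III:** $m=1$.

Choose a unit vector $w\perp q_1$, and make the third and fourth queries at $x_0+w$ and $x_1+w$. The first gradient is $q_1+Aw$. Its inner product with $q_1$ is $1$, which determines its length and hence $Aw$. The second gradient is $(1+a_1)q_1+Aw$. Its inner product with $w$ is the known number $w^TAw>0$, which determines its length and hence $a_1$.

### 2.3. Direction and Step Size for General Functions

The direction is computed from $n+1$ pairs $(w_j,u_j)$, $0\le j\le n$, such that any $n$ of the $w_j$, and any $n$ of the $u_j$, are linearly independent. Write $w_0=\sum_{j\ge1}\xi_jw_j$ and $u_0=\sum_{j\ge1}\zeta_ju_j$. All the coefficients are nonzero. At a point $x$ with gradient direction $u$, define $B$ and $d$ by

$$Bw_j=\frac{\zeta_j}{\xi_j}u_j\quad(1\le j\le n),\qquad d=-B^{-1}u.\tag{7}$$

The step size is computed from a separate group of four pairs $(x_j,u_j)$, $0\le j\le3$. Solve the $3\times3$ linear system

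$$(x_i-x_0)^T(\lambda_ju_j-u_0)=(x_j-x_0)^T(\lambda_iu_i-u_0),\qquad1\le i<j\le3,\tag{8}$$

for $\lambda_1,\lambda_2,\lambda_3$, and set

$$y=\lambda_1u_1-u_0,\qquad p(x)=(x_1-x_0)^Tu_0+y^T(x-x_0),\qquad\alpha=-\frac{p(x)}{y^Td}.\tag{9}$$

The point $x+\alpha d$ lies on the hyperplane $p=0$. Taking $\lambda_1=1$ would make $y$ proportional to $y_0^*$, so (8) supplies the factor that (2) suppresses.

**Lemma 2.** Let $A\succ0$.

(a) If $u_j=[Aw_j]$ in (7), then $B=A/\|Aw_0\|$.

(b) If $u_j=[A(x_j-x^*)]$ and (8) is nonsingular, then $y=A(x_1-x_0)/\|A(x_0-x^*)\|$ and $p(x^*)=0$.

**Proof of Lemma 2.** Applying $A$ to the expansion of $w_0$ gives $\zeta_j=\xi_j\|Aw_j\|/\|Aw_0\|$, which proves (a). For (b), scale $A$ so that $\|A(x_0-x^*)\|=1$. By Lemma 1, the true lengths solve (8), so $y=A(x_1-x_0)$. Then $p(x)=(x_1-x_0)^TA(x-x^*)$. $\square$

The next lemma provides query offsets for which these formulas are nondegenerate.

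**Lemma 3.** For $n\ge2$ there are vectors $v_0,\dots,v_{n+1}\in\mathbb R^n$, extended with period $n+2$, such that:

(a) any $n$ of $v_0,\dots,v_{n+1}$ are linearly independent;

(b) system (8) is nonsingular for any four consecutive pairs $(v_j,[v_j])$;

(c) $(v_{i+1}-v_i)^Tv_j\ne0$ for all $i,j$.

**Proof of Lemma 3.** Replacing $[v_j]$ by $v_j$ only rescales the columns of the matrix of (8). The conditions therefore ask that finitely many polynomials do not vanish, and it suffices to show that none is identically zero. This is clear for (a) and (c).

For (b), take the four vectors $e_1,e_2,-e_1,e_1+e_2$. The homogeneous equations for $(i,j)=(1,2),(2,3),(1,3)$ are $\lambda_2=0$, $-2\lambda_3=0$ and $0=\lambda_1$. So the determinant is nonzero. $\square$

Fix such vectors for the rest of the paper.

## 3. The Obtained Algorithms and Their Properties

### 3.1. The Obtained Algorithms

**Algorithm 1:** Conjugate gradients from directions

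1. Query $x_0$ and set $q_1=u_0$.
2. For $k=1,\dots,m$, query $x_0+q_k$ and obtain $q_{k+1}$ from (5). Recover $a_k,b_k$ as in Situations I–III. For $k\le2$ this waits until the fourth query.
3. Start from $z_0=x_0$, $d_1=q_1$, $\delta_1=a_1$ and $\gamma_1=1$. As the coefficients become available, compute
$$z_k=z_{k-1}-\frac{\gamma_k}{\delta_k}d_k$$
and, for $k<m$,
$$d_{k+1}=q_{k+1}-\frac{b_k}{\delta_k}d_k,\qquad \delta_{k+1}=a_{k+1}-\frac{b_k^2}{\delta_k},\qquad\gamma_{k+1}=-\frac{b_k}{\delta_k}\gamma_k.$$

For a general function, four queries at distance about $\rho$ from $x^*$ will give a hyperplane within $O(\rho^2)$ of $x^*$. That one hyperplane can supply every step size until the number of correct digits has almost doubled. We therefore let the query radii decrease, with an occasional pause to renew the hyperplane.

Put

$$\bar\omega=\omega(n+28),\qquad P=\lfloor2\bar\omega/3\rfloor,\qquad t=\exp\frac{P}{(P-3)\bar\omega}.$$

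Since $12\ln12<30\le n+28$, we have $\bar\omega>12$ and $P\ge8$. For a parameter $\Lambda>0$, define

$$\tau_0=1,\qquad\tau_{k+1}=\begin{cases}\tau_k,&k\equiv0,1,2\pmod P,\\ t\tau_k,&\text{otherwise},\end{cases}\qquad\rho_k=e^{-\Lambda\tau_k}.\tag{10}$$

Call $k$ an *update index* if $k\ge n+5$ and $k\not\equiv0,1,2\pmod P$. For such $k$, write $i=P\lfloor k/P\rfloor$. Then $i+3\le k$ and $\rho_i=\dots=\rho_{i+3}$.

**Algorithm 2:** A secant method from directions

1. Given $z_0$ and $\Lambda$, set $k=0$.
2. Query $x_k=z_k+\rho_kv_k$, obtaining $u_k$.
3. If $k$ is not an update index, set $z_{k+1}=z_k$. Otherwise:
   - (a) Form $B$ by (7) from the pairs $((x_j-z_k)/\rho_j,\,u_j)$, $k-n-5\le j\le k-5$. Set $d_k=-B^{-1}u_k$.
   - (b) Form $y$ and $p$ by (8) and (9) from the pairs $(x_j,u_j)$, $i\le j\le i+3$.
   - (c) Set $\alpha_k=-p(x_k)/(y^Td_k)$ and $z_{k+1}=x_k+\alpha_kd_k$.
4. Increase $k$ by one and return to step 2.

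Each iteration makes one query. The queries made during a pause are reused in step 3(a), which is why the pauses cost so little.

### 3.2. Properties of the Iteration

**Assumption 1.** Constants $0<\mu<L$ and $M,R>0$ are given. The function $f$ is twice continuously differentiable, $\|x^*\|\le R$, and for all $x,x'\in\mathbb R^n$,

$$\mu I\preceq\nabla^2f(x)\preceq LI,\qquad\|\nabla^2f(x)-\nabla^2f(x')\|\le M\|x-x'\|.$$

Write $\kappa=L/\mu$ and $A=\nabla^2f(x^*)$. Unless stated otherwise, constants may depend on $n,\mu,L,M,R$ and the vectors $v_j$, but not on $f$, $k$, $\Lambda$ or $\varepsilon$. Taylor's formula gives

$$[\nabla f(x^*+\rho w)]=[Aw]+O(\rho),\tag{11}$$

uniformly for $w$ in a compact set not containing zero.

**Lemma 4.** We have $t^{-3}e^{k/\bar\omega}\le\tau_k\le e^{k/\bar\omega}$ for all $k\ge0$. Moreover, there is $c>0$ such that at every update index

$$\rho_k\rho_{k-n-5}+\frac{\rho_k^2}{\rho_{k-5}}+\rho_i^2\le3e^{-c\Lambda}\rho_{k+1}.\tag{12}$$

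**Proof of Lemma 4.** By (10), $\log_t\tau_k-k(P-3)/P\in[-3,0]$, which is the first claim. Since $P-3>2\bar\omega/3-4>\bar\omega/3$,

$$\ln t<\frac1{\bar\omega}\Big(1+\frac9{\bar\omega}\Big)<\frac7{4\bar\omega}.$$

In particular $t<1.2$. Using $t-1\le t\ln t$, we get

$$(t-1)t^3e^{(n+5)/\bar\omega}\le\frac{e^{(n+21)/\bar\omega}}{\bar\omega}<\frac{e^{(n+28)/\bar\omega}}{\bar\omega}=1.\tag{13}$$

At an update index, $\tau_{k+1}=t\tau_k$. At least two of any five consecutive transitions in (10) multiply by $t$, so $\tau_{k-5}\le t^{-2}\tau_k$. Also $\tau_{k+1}\le t^{P-3}\tau_i\le e^{2/3}\tau_i$. Hence

$$\begin{aligned}\tau_k+\tau_{k-n-5}-\tau_{k+1}&\ge\big(t^{-3}e^{-(n+5)/\bar\omega}-(t-1)\big)\tau_k,\\ 2\tau_k-\tau_{k-5}-\tau_{k+1}&\ge t^{-2}(t-1)(1+t-t^2)\tau_k,\\ 2\tau_i-\tau_{k+1}&\ge(2-e^{2/3})\tau_i.\end{aligned}$$

The three coefficients are positive, the first by (13). Let $c$ be the smallest. Since all $\tau_j\ge1$, (12) follows. $\square$

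**Lemma 5.** Let Assumption 1 hold. There are $\eta\in(0,1/2)$, depending only on the vectors $v_j$, and constants $\Lambda_0,C_1$ with the following property. Suppose that $\|A-I\|\le\eta$, $\Lambda\ge\Lambda_0$, $k$ is an update index, and $\|z_j-x^*\|\le\eta\rho_j$ for all $j\le k$. Then step 3 of Algorithm 2 is well defined, and

$$\|z_{k+1}-x^*\|\le C_1\Big(\rho_k\rho_{k-n-5}+\frac{\rho_k^2}{\rho_{k-5}}+\rho_i^2\Big).\tag{14}$$

**Proof of Lemma 5.** Put $w_j=(x_j-x^*)/\rho_j$, so that $\|w_j-v_j\|\le\eta$. Take $\eta<\frac12\min_j\|v_j\|$. By (11),

$$u_j=[Aw_j]+O(\rho_j).$$

The vectors $(x_j-z_k)/\rho_j$ in step 3(a) differ from $w_j$ by at most $\eta\rho_k/\rho_{k-5}$. The four radii in step 3(b) are equal, so replacing $x_j$ by $w_j$ in (8) does not change its solution.

Consider first the reference data $(v_j,[v_j])$. By Lemmas 2 and 3, they make (8) nonsingular, $B$ a positive multiple of $I$, and $y$ a positive multiple of $v_{i+1}-v_i$. Thus $y^Td_k\ne0$ by Lemma 3(c).

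Periodicity leaves only finitely many reference configurations. Around each there is a closed ball on which $B^{-1}$, $d_k$ and $y$ are smooth, hence Lipschitz, functions of the data, and on which $|y^Td_k|$ is bounded away from zero. Choose $\eta$ small, and then $\Lambda_0$ large, so that these balls contain both the actual data and the quadratic data $(w_j,[Aw_j])$.

Comparing these two sets of data and using Lemma 2(a) gives

$$d_k=-\beta(w_k+\xi),\qquad\|\xi\|=O\big(\rho_{k-n-5}+\rho_k/\rho_{k-5}\big),$$

where $\beta=\|Aw_{k-n-5}\|/\|Aw_k\|$ is bounded above and away from zero. Similarly,

$$p(x^*)=\rho_i\big((w_{i+1}-w_i)^Tu_i-y^Tw_i\big)=O(\rho_i^2),$$

because the expression in parentheses vanishes for the quadratic data by Lemma 2(b).

Finally, $p(x_k)=p(x^*)+\rho_ky^Tw_k$, so step 3(c) gives

$$z_{k+1}-x^*=\frac{\rho_k\big((y^T\xi)w_k-(y^Tw_k)\xi\big)-p(x^*)(w_k+\xi)}{y^T(w_k+\xi)}.$$

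The denominator is bounded away from zero, and (14) follows. $\square$

The hypotheses of Lemma 5 can be met at a cost independent of the final accuracy. Part (a) below is the classical normalized gradient method with geometric steps [5].

**Lemma 6.** Let Assumption 1 hold.

(a) For each $r>0$, a number of direction queries depending only on $\kappa$ and $R/r$ produces $z$ with $\|z-x^*\|\le r$.

(b) A bounded number of direction queries produces $T\succ0$ such that, for some $\gamma>0$, the function $\tilde f(x)=\gamma f(Tx)$ has Hessian within $\eta$ of $I$ at its minimizer. The quantities $\gamma,\gamma^{-1},\|T\|,\|T^{-1}\|$ are bounded.

**Proof of Lemma 6.** Suppose $a=\|z-x^*\|\le D$, and let $u=[\nabla f(z)]$. Assumption 1 gives $u^T(z-x^*)\ge a/\kappa$. Hence

$$\Big\|z-\frac{D}{2\kappa}u-x^*\Big\|^2\le a^2-\frac{aD}{\kappa^2}+\frac{D^2}{4\kappa^2}\le\Big(1-\frac3{4\kappa^2}\Big)D^2.$$

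The last inequality holds at $a=0$ and $a=D$, and so by convexity in between. Iterating from $z=0$ and $D=R$ proves (a).

For (b), take a small constant $\rho$, find $z$ with $\|z-x^*\|\le\rho^2$, and query $z+\rho v_j$ for $0\le j\le n$. By (11), the answers are $u_j=[Av_j]+O(\rho)$.

Formula (7) is smooth near the compact set of data $(v_j,[Av_j])_{j=0}^n$ with $\mu I\preceq A\preceq LI$. Applied to $(v_j,u_j)$, it therefore gives $B=\gamma A+O(\rho)$, where $\gamma=1/\|Av_0\|$. For $\rho$ small enough, $T=((B+B^T)/2)^{-1/2}$ has the required properties. $\square$

## 4. Convergence Analysis

### 4.1. Finite Termination

**Theorem 1.** Let $f$ be a strictly convex quadratic in $n\ge2$ variables, and let $x_0\ne x^*$. For $1\le k\le m$, Algorithm 1 produces the $k$th conjugate gradient iterate $z_k$ after at most $\max\{k,3\}+1$ direction queries. In particular $z_m=x^*$. It uses $O(n)$ storage and $O(n)$ operations per query, and needs no information about the spectrum.

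**Proof of Theorem 1.** By Section 2.2, these queries determine $Q_k=(q_1,\dots,q_k)$ and the tridiagonal matrix $T_k=Q_k^TAQ_k$. The $k$th conjugate gradient iterate minimizes $f$ on $x_0+\mathrm{Span}\{q_1,\dots,q_k\}$ [16], so it equals $x_0-Q_kT_k^{-1}e_1$.

We have $T_k=G\,\mathrm{diag}(\delta_j)\,G^T$, where $G$ is unit lower bidiagonal with subdiagonal entries $b_j/\delta_j$. The vectors $d_j$ are the columns of $Q_kG^{-T}$, and the numbers $\gamma_j$ are the entries of $G^{-1}e_1$. Thus the iterate equals $z_k$. Only a bounded number of vectors is kept at any time. $\square$

**Theorem 2.** Consider deterministic methods that output the exact minimizer of every strictly convex quadratic on $\mathbb R^n$. The optimal worst-case number of full queries is $n+1$. The optimal worst-case number of direction queries is

$$\infty\quad(n=1),\qquad4\quad(n=2),\qquad n+1\quad(n\ge3).$$

**Proof of Theorem 2.** Full queries at $0,e_1,\dots,e_n$ determine the quadratic, and Theorem 1 gives the other upper bounds. For the lower bounds, denote the queries by $x_1,x_2,\dots$.

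**Case I:** $n$ full queries do not suffice.

We construct strictly convex quadratics $f_k$ with minimizers $x_k^*$, and hyperplanes $E_k$ containing $x_1,\dots,x_k$ but not $x_k^*$. The $k$th query is answered by $f_k$. Let $h_k$ be a signed distance to $E_k$. Start with $f_0=\|x\|^2/2$ and any $E_0$ that misses the origin.

For $k\le n$, choose $E_k$ through $x_1,\dots,x_k$. If $x_{k-1}^*\notin E_k$, keep $f_k=f_{k-1}$. Otherwise put $f_k=f_{k-1}+\theta h_{k-1}h_k$, with $\theta>0$ so small that the Hessian $A_k$ is positive definite. Earlier values and gradients are unchanged, and

$$h_k(x_k^*)=-\theta\,h_{k-1}(x_{k-1}^*)\,\nabla h_k^TA_k^{-1}\nabla h_k\ne0.$$

Finally, $f_n$ and $f_n+h_n^2$ give the same answers and have different minimizers.

**Case II:** three direction queries do not suffice for $n=2$.

We may assume the queries are distinct. Answer the first two as in Case I, and write $f=f_2$ and $h=h_2$. If $x_3\in E_2$, then $f$ and $f+h^2$ again cannot be distinguished. So let $x_3\notin E_2$.

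Adding $\theta h^2$ with $\theta\ge0$ preserves $g_1$ and $g_2$. It moves the minimizer injectively along a line with direction $A^{-1}\nabla h$, without reaching $E_2$. Since $g_1^TA^{-1}\nabla h=-h(x^*)\ne0$, we can choose $\theta$ so that the new quadratic, again called $f$, satisfies

$$x^*\ne x_3,\qquad(x_1-x^*)^TA(x_2-x^*)=g_1^T(x_2-x^*)\ne0.\tag{15}$$

For three points, (4) is a single linear equation. By Lemma 1, there is therefore a quadratic $\psi$ with $\nabla\psi(x_j)=\lambda_jg_j$, where $\lambda_1,\lambda_2,\lambda_3$ are not all equal. For small $\theta'>0$, the function $f+\theta'\psi$ is strictly convex and gives the same three directions.

Suppose it had the same minimizer. Then $\nabla\psi(x^*)=0$, so $\nabla^2\psi\,(x_j-x^*)=\lambda_jA(x_j-x^*)$. Symmetry and (15) force $\lambda_1=\lambda_2$. The vectors $x_1-x^*$ and $x_2-x^*$ are independent, so $\nabla^2\psi=\lambda_1A$. Then $\lambda_3=\lambda_1$, a contradiction.

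**Case III:** $n=1$.

A method making $N$ direction queries has at most $3^N$ possible outputs, whereas every real number is a possible minimizer. $\square$

The last count also gives $N_{\rm dir}(\varepsilon)\ge\log_3(R/\varepsilon)$ under Assumption 1 when $n=1$. The restriction $n\ge2$ below is therefore necessary.

### 4.2. Superlinear Convergence

**Theorem 3.** Let $n\ge2$. Under Assumption 1 there is a constant $C$ such that

$$N_{\rm dir}(\varepsilon)\le\omega(n+28)\ln\ln(1/\varepsilon)+C,\qquad0<\varepsilon\le e^{-e}.$$

**Proof of Theorem 3.** Apply Lemma 6(b). The function $\tilde f$ satisfies Assumption 1 with new constants that depend only on the old ones and on the vectors $v_j$. Its gradient direction at $x$ is $[T[\nabla f(Tx)]]$, which costs one query and does not involve $\gamma$. Distances change by a bounded factor. We may therefore assume $\|A-I\|\le\eta$.

Fix $\Lambda\ge\Lambda_0$ with $3C_1e^{-c\Lambda}\le\eta$. By Lemma 6(a), a bounded number of queries gives $z_0$ with $\|z_0-x^*\|\le\eta\rho_{n+5}$. We claim that Algorithm 2 then satisfies

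$$\|z_k-x^*\|\le\eta\rho_k\qquad\text{for all }k.\tag{16}$$

For $k\le n+5$ this holds because $z_k=z_0$. Suppose it holds up to some $k\ge n+5$. If $k$ is not an update index, neither side changes in passing to $k+1$. Otherwise (14) and (12) give

$$\|z_{k+1}-x^*\|\le3C_1e^{-c\Lambda}\rho_{k+1}\le\eta\rho_{k+1}.$$

This proves (16). By Lemma 4, $\rho_k\le\exp(-\Lambda t^{-3}e^{k/\bar\omega})$, and the theorem follows. $\square$

The constants of the class need not be known.

**Corollary 1.** For each $n\ge2$ there is one direction-query method with the following property. If $f$ satisfies Assumption 1 for some constants, then there is $c_f>0$ such that the error after $N$ queries is at most $\exp(-c_fe^{N/\omega(n+28)})$ for all large $N$.

**Proof of Corollary 1.** For $j=2,3,\dots$, run the method of Theorem 3 with $(\mu,L,M,R)=(1/j,j,j,j)$. Abandon a run if an operation is undefined, or if Algorithm 2 violates one of the tests

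$$\|z_{k+1}-z_k\|\le\rho_k,\qquad\|u_k-[v_k]\|\le\tfrac13\|[v_0]-[v_1]\|.$$

Decrease $\eta$ and increase $\Lambda$ if necessary. Then (11) and (16) show that a run with valid constants is never abandoned. Unless the minimizer is hit exactly, some run therefore lasts forever.

In that run, the first test gives a limit $z$ with $\|z_k-z\|\le\sum_{l\ge k}\rho_l=O(\rho_k)$, and $x_k\to z$. The second test prevents $u_k$ from converging. Hence the gradient vanishes at $z$, and $z$ is the minimizer in the coordinates of that run. Only finitely many queries precede this execution of Algorithm 2, so Lemma 4 gives the bound. $\square$

### 4.3. The Lower Bound

The construction in Case I of Theorem 2 can be continued indefinitely. The most recent queries are placed on a hyperplane, and the older ones are avoided by a cutoff function.

**Theorem 4.** Let $n\ge2$. Under Assumption 1 there is a constant $C$ such that

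$$N_{\rm full}(\varepsilon)\ge\omega(n-1)\ln\ln(1/\varepsilon)-C,\qquad0<\varepsilon\le e^{-e}.$$

**Proof of Theorem 4.** Put $\sigma=e^{1/\omega(n-1)}$ and $r_k=\exp(-\Lambda\sigma^k)$ for $k\in\mathbb Z$. Since $\sigma^{n-1}=\omega(n-1)$ and $\sigma-1>1/\omega(n-1)$, we have $\sigma^n-\sigma^{n-1}-1>0$. Consequently, the numbers

$$\theta_k=\frac{r_k}{r_{k-1}r_{k-n}}$$

have a finite sum $\Theta=\sum_{k\ge1}\theta_k$, which tends to zero as $\Lambda\to\infty$.

Fix a smooth function $\chi$ that equals $1$ near the origin and is supported in the open unit ball. Let $C_0$ be the constant in (20) below, which depends only on $\chi$. Choose $\Lambda$ so that

$$C_0L\Theta\le\min\{M,(L-\mu)/2\},\qquad16\kappa\Theta\le\min\{1,R\}.\tag{17}$$

Given any method, we construct functions $f_k$ with minimizers $x_k^*$, and answer its $k$th query $x_k$ by $f_k$. Let $E_k$ be a hyperplane containing the points $x_j$ with $\max\{1,k-n+1\}\le j\le k$, and let $h_k$ be a signed distance to it. Start with $f_0=(\mu+L)\|x\|^2/4$ and a hyperplane $E_0$ at distance $1$ from the origin. We maintain

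$$|h_k(x_k^*)|\ge r_k,\qquad\|x_k^*-x_{k-1}^*\|\le8\kappa r_k.\tag{18}$$

Since $r_l\le\theta_lr_j$ for $l>j$, these inequalities imply

$$\|x_k^*-x_j^*\|\le8\kappa\Theta r_j\le\tfrac12\min\{1,R\}\,r_j,\qquad0\le j\le k.\tag{19}$$

In particular $\|x_k^*\|\le R$, and $\|x_j-x_k^*\|\ge r_j/2$ for $1\le j\le k$.

Suppose the construction has reached $k-1$, and write $z=x_{k-1}^*$.

**Case I:** $|h_k(z)|\ge r_k$. Take $f_k=f_{k-1}$.

**Case II:** $|h_k(z)|<r_k$. Take $f_k=f_{k-1}+\psi_k$, where

$$\psi_k(x)=4Lr_k\,\frac{h_{k-1}(x)}{h_{k-1}(z)}\,h_k(x)\,\chi\Big(\frac{2(x-z)}{r_{k-n}}\Big).$$

First we check that earlier answers are preserved. For $k-n<j<k$, both affine factors vanish at $x_j$. For $j\le k-n$, we have $\|x_j-z\|\ge r_j/2\ge r_{k-n}/2$, so $x_j$ lies outside the support. In both cases $\psi_k(x_j)=0$ and $\nabla\psi_k(x_j)=0$.

Next we check smoothness. On the support, $|h_k|\le2r_{k-n}$ and $\|\nabla h_k\|=1$. The factor $h_{k-1}/h_{k-1}(z)$ has modulus at most $2r_{k-n}/r_{k-1}$ there, and its gradient has norm at most $1/r_{k-1}$. The product rule gives

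$$\|D^l\psi_k\|\le C_0L\frac{r_k}{r_{k-1}}\,r_{k-n}^{2-l}\le C_0L\theta_k,\qquad l=2,3.\tag{20}$$

Summing over all perturbations and using (17) shows that $f_k$ satisfies both Hessian conditions of Assumption 1.

It remains to prove (18). We have

$$\nabla f_k(z)=4Lr_k(\nabla h_k+\xi),\qquad\xi=\frac{h_k(z)}{h_{k-1}(z)}\nabla h_{k-1},\qquad\|\xi\|\le\frac{r_k}{r_{k-1}}\le\frac1{16\kappa}.$$

Also $z-x_k^*=\bar A^{-1}\nabla f_k(z)$, where $\bar A$ is the average Hessian of $f_k$ between $z$ and $x_k^*$, and $\mu I\preceq\bar A\preceq LI$. Therefore $\|x_k^*-z\|\le8\kappa r_k$, and

$$h_k(z)-h_k(x_k^*)\ge4Lr_k\Big(\frac1L-\frac{\|\xi\|}\mu\Big)\ge2r_k.$$

Since $|h_k(z)|<r_k$, this proves (18).

Now let the method stop after $N$ queries, and treat its output as $x_{N+1}$. The function $f_{N+1}$ satisfies Assumption 1 and agrees with all the answers. Its minimizer is at distance at least $r_{N+1}$ from the output. Accuracy $\varepsilon$ thus requires $\Lambda\sigma^{N+1}\ge\ln(1/\varepsilon)$, which is the claim. $\square$

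Theorems 3 and 4 prove (3). Since $\omega'(m)=1/(1+\ln\omega(m))$, they also bound the value of all gradient lengths and function values together:

$$0\le N_{\rm dir}(\varepsilon)-N_{\rm full}(\varepsilon)\le\frac{29}{1+\ln\omega(n-1)}\ln\ln\frac1\varepsilon+2C.\tag{21}$$

## 5. Numerical Illustration

No computer experiments are reported. We give one exact example and evaluate the coefficients in (3).

Let $n=3$, $x_0=0$ and $\nabla f(x)=e_1+Ax$, where $A$ is tridiagonal with diagonal entries $2$ and off-diagonal entries $1$. Algorithm 1 queries $0,e_1,e_2,e_3$ and receives

$$(1,0,0)^T,\qquad\frac{(3,1,0)^T}{\sqrt{10}},\qquad\frac{(2,2,1)^T}{3},\qquad\frac{(1,1,2)^T}{\sqrt6}.$$

Formula (6) gives $\ell_3=\sqrt6$, then $\ell_2=3$, and then $\ell_1=\sqrt{10}$. The output is $x^*=(-3,2,-1)^T/4$.

**Table 1.** Coefficients of $\ln\ln(1/\varepsilon)$ in (3), rounded to one decimal place.

| $n$ | Lower bound, full queries | Upper bound, direction queries |
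|---|---|---|
| 10 | 5.4 | 14.3 |
| 100 | 29.3 | 35.8 |
| 1000 | 190.3 | 195.0 |
| 10,000 | 1382.7 | 1386.2 |

In dimension 10,000, one of the test dimensions of [3], the two coefficients differ by about 0.25%.

## 6. Conclusions and Prospect

The change of length that $y_k^*$ removes can be reconstructed, up to a common scale, from gradient directions. For strictly convex quadratics, working with directions alone prevents finite termination in one variable, costs one query in two variables, and costs nothing in the worst case in three or more. Under Assumption 1 with $n\ge2$, the optimal asymptotic cost of doubling the number of correct digits is $\omega(n)\ln2+O(1/\ln n)$ queries, with or without lengths and function values.

The last statement lets $\varepsilon\to0$ at fixed $n$, and the additive constant in (3) may be large. Algorithm 2 stores $O(n^2)$ numbers, and neither algorithm has been analysed in floating-point arithmetic. The shift 28 has not been optimized. It remains open to find the exact coefficients in each fixed dimension, to decide whether they coincide for the two oracles when $n$ is large, and to extend Theorem 4 to randomized methods.
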